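# Short proofs for the distance-variable formulation of the quadratic assignment problem, with a corrected triangular facet theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short proofs of the three principal polyhedral results of Gueye and Michelon on the quadratic assignment problem (QAP). Their theorem that the triangular inequalities are facets for grid distances needs a correction, because these inequalities are not valid for the polyhedron named in its statement. We prove its dimension assertion unchanged, and we show that the inequalities are facets once the points violating them are removed. No assignment is lost by this removal. Both conclusions follow from a single distance vector with entries proportional to 2, 3, and 4. The lifted inequalities (for arbitrary distances) and the three-entity rank facets (for grids) are each proved in a few lines with no change of statement.

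**Keywords** quadratic assignment problem, distance variables, triangular inequalities, facets.

## 1 Introduction

In the quadratic assignment problem (QAP) of Koopmans and Beckmann [5], $n$ entities must be placed on $n$ locations, one on each. The data are placement costs $c_{ik}$, flows $f_{ij}\ge 0$ between entities, and distances $d_{kl}$ between locations. If the binary variable $x_{ik}$ indicates that entity $i$ occupies location $k$, the problem reads

$$\min_{x\in\mathcal A}\ \sum_{i,k}c_{ik}x_{ik}+\sum_{i\ne j}\sum_{k,l}f_{ij}d_{kl}x_{ik}x_{jl},$$

where $\mathcal A$ is the set of $n\times n$ permutation matrices.

One way to make the objective linear is to introduce a variable for the distance between each pair of entities. For layouts on a line, Amaral and Letchford [1] studied the convex hull of the distance vectors, and Caprara, Letchford, and Salazar-González [2] studied its dominant. Letchford, Reinelt, Seitz, and Theis [6, Propositions 4.4 and 4.6] obtained triangular facets of a related unbounded polyhedron from known facets of the cut cone. All of these polyhedra involve the distance variables alone.

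Gueye and Michelon [4] combined distance and assignment variables for the QAP. We regard their Theorem 4, on triangular facets for grid distances, as the main theorem. Its proof uses a dimension lemma, extends an affine basis of the assignment polytope, constructs further families of points, and checks their affine independence in an appendix. Their Theorem 5, on rank facets, needs a second appendix. Their Theorem 2, on valid inequalities, is derived by lifting the facets of an auxiliary polyhedron. All numbering and comments here refer to the preprint version of [4].

Our aim is to prove these three results without lifting, affine bases, or independence calculations, and without using any earlier facet or dimension theorem. One qualification is unavoidable: **Theorem 4 of [4] is false as printed**, because the validity part of its facet claim fails (Remark 2). The argument in [4] addresses two true assertions. The inequalities hold for the exact distances of every assignment, and each equality hyperplane meets the polyhedron in codimension one. We prove both for every grid with at least three nodes, together with a corrected facet statement.

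The underlying ideas have precedents. Recognizing a facet from a point where only one inequality is tight is a textbook method [7, Chapter 8], and the triangular facets of the metric cone are classical [3]. Unboundedness is already exploited in [2], [4], and [6]. The simplification here is to work in a region where the distance variables are so large that the feasible set is a Cartesian product. The assignment variables then play no part in the codimension.

Section 2 recalls the formulation. Section 3 treats the lifted inequalities, and Section 4 proves the two facet theorems. Sections 3 and 4 can be read independently.

## 2 The formulation with distance variables

For $x\in\mathcal A$ and $i\neq j$, put

$$\delta_{ij}(x)=\sum_{k,l}d_{kl}x_{ik}x_{jl}.$$

Thus $\delta_{ij}(x)=d_{ab}$ when $x$ places $i$ at $a$ and $j$ at $b$. The sets studied in [4] are

$$\begin{aligned}
\mathcal P&=\{(x,D)\mid x\in\mathcal A,\ D\ge\delta(x)\},\\
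\mathcal P^{=}&=\{(x,D)\mid x\in\mathcal A,\ D=\delta(x)\},\\
\mathcal D&=\{D\mid (x,D)\in\mathcal P\text{ for some }x\},
\end{aligned}$$

where vectors are compared entry by entry. Because the flows are nonnegative, the QAP amounts to minimizing $\sum c_{ik}x_{ik}+\sum f_{ij}D_{ij}$ over any set between $\mathcal P^{=}$ and $\operatorname{conv}(\mathcal P)$.

The dimension of a set is that of its affine hull. An inequality is a *facet* of a convex set $K$ if it is valid on $K$ and is tight on a subset of dimension exactly $\dim K-1$. Our only tool is the elementary identity

$$\dim(S\times T)=\dim S+\dim T \tag{1}$$

for nonempty sets, which follows from $\operatorname{aff}(S\times T)=\operatorname{aff}(S)\times\operatorname{aff}(T)$.

## 3 Polyhedral analysis

In this section, $n\ge2$, the matrix $d$ is arbitrary, and $D$ has one entry for each ordered pair of distinct entities. Define

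$$\lambda_{kk'}=\min_{l\ne k'}\,(d_{k'l}-d_{kl}).$$

This is the lifting coefficient of [4], namely the minimum of $D_{ij}-\sum_l d_{kl}x_{jl}$ over the points of $\mathcal P$ with $x_{ik'}=1$.

**Theorem 1** ([4, Theorem 2]) *The inequalities*

$$D_{ij}\ \ge\ \sum_{l=1}^n d_{kl}x_{jl}+\sum_{k'=1}^n\lambda_{kk'}x_{ik'}\qquad\forall\, i\ne j,\ \forall\, k \tag{2}$$

*are valid for $\operatorname{conv}(\mathcal P)$. For $x\in\mathcal A$, they are together equivalent to $D\ge\delta(x)$.*

**Proof.** Suppose that $x$ places $i$ at $a$ and $j$ at $b\ne a$. The right-hand side of (2) is

$$d_{kb}+\lambda_{ka}\ \le\ d_{kb}+(d_{ab}-d_{kb})\ =\ \delta_{ij}(x).$$

Equality holds for $k=a$, because $\lambda_{aa}=0$. This proves the equivalence. Hence (2) holds on $\mathcal P$ and, being linear, on its convex hull. □

**Remark 1** If $d$ has zero diagonal and $i$ is placed at $a$, then $\sum_{j\ne i}\delta_{ij}(x)=\sum_l d_{al}$, because the other entities fill the other locations. These are the valid equalities of [4, Theorem 3].

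## 4 The Manhattan distance matrix

From now on, $d$ is the shortest-path distance of a rectangular grid graph with unit edges and $n\ge3$ nodes. A grid with a single row is allowed. As in [4], we identify $D_{ij}$ with $D_{ji}$, so that $D\in\mathbb R^N$ with $N=n(n-1)/2$.

Let $\Delta=\max_{k,l}d_{kl}>0$. An entry $D_{ij}\ge\Delta$ satisfies $D_{ij}\ge\delta_{ij}(x)$ whatever the assignment $x$. In particular,

$$\mathcal A\times[\Delta,\infty)^N\subseteq\mathcal P. \tag{3}$$

The *triangular inequalities* are

$$D_{ij}\le D_{ih}+D_{jh}\qquad(i,j,h\text{ distinct}). \tag{4}$$

**Remark 2** Theorem 4 of [4] states that these are facets of $\operatorname{conv}(\mathcal P)$. However, increasing $D_{ij}$ alone keeps a point in $\mathcal P$ and eventually violates (4). Validity therefore fails on every grid. For example, on the three-node path, the identity assignment with $(D_{12},D_{13},D_{23})=(4,2,1)$ belongs to $\mathcal P$, although $4>2+1$.

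Let $\mathcal P^{\triangle}$ be the set of points of $\mathcal P$ that satisfy all the inequalities (4). Because $d$ is a metric, we have $\mathcal P^{=}\subseteq\mathcal P^{\triangle}$. Thus (4) holds for the exact distances of every assignment, and $\mathcal P^{\triangle}$ is still a formulation of the QAP. The following theorem covers the original and the corrected feasible sets at once.

**Theorem 2** ([4, Theorem 4], corrected) *Let $K$ be any convex set with $\mathcal P^{\triangle}\subseteq K\subseteq\operatorname{conv}(\mathcal P)$, and let $i,j,h$ be distinct entities. Then*

$$F=\{(x,D)\in K\mid D_{ij}=D_{ih}+D_{jh}\}$$

*has dimension $\dim K-1$. Hence each triangular inequality is a facet of every such $K$ on which it is valid, and in particular of $\operatorname{conv}(\mathcal P^{\triangle})$.*

**Proof.** Define $D^*$ by

$$D^*_{ih}=D^*_{jh}=2\Delta,\qquad D^*_{ij}=4\Delta,\qquad\text{all other entries equal to }3\Delta.$$

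This point lies on the hyperplane $H=\{D\mid D_{ij}=D_{ih}+D_{jh}\}$. Every other triangular inequality is strict at $D^*$, since its left-hand side is at most $4\Delta$ and its right-hand side is at least $5\Delta$. So on a small open ball $B$ centered at $D^*$, these other inequalities hold and all entries exceed $\Delta$.

Let $B^+$ be the half of $B$ on which $D_{ij}\le D_{ih}+D_{jh}$. By (3), we have $\mathcal A\times B^+\subseteq\mathcal P^{\triangle}$. Therefore

$$\begin{aligned}
\mathcal A\times B^+\ &\subseteq\ K\ \subseteq\ \operatorname{conv}(\mathcal A)\times\mathbb R^N,\\
\mathcal A\times(B\cap H)\ &\subseteq\ F\ \subseteq\ \operatorname{conv}(\mathcal A)\times H.
\end{aligned}$$

The half-ball $B^+$ has dimension $N$, and $B\cap H$ has dimension $N-1$. By (1), $\dim K=\dim\mathcal A+N$ and $\dim F=\dim\mathcal A+N-1$. □

The choice $K=\operatorname{conv}(\mathcal P)$ gives exactly the codimension assertion argued in [4, Theorem 4 and Appendix A]. One may also take for $K$ the set of all points of $\operatorname{conv}(\mathcal P)$ that satisfy (4). The triangular inequalities are thus facets of the *largest* subset of $\operatorname{conv}(\mathcal P)$ on which they are valid.

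The proof does not need the classical value $\dim\mathcal A=(n-1)^2$, whose substitution gives the explicit dimensions in [4]. Nor does it use the grid structure, so Theorem 2 holds for every metric $d$ on $n\ge3$ locations.

**Remark 3** Replacing $\mathcal P$ by $\mathcal P^{=}$ would restore validity, but it would not give a theorem true for all grids. On the path with nodes $1,\dots,n$, an assignment makes (4) tight only if $h$ lies between $i$ and $j$. The corresponding face of $\operatorname{conv}(\mathcal P^{=})$ is therefore contained in the proper face $x_{h1}=0$. Placing $h$ at node $n$ shows that the containment is strict, so this face is not a facet.

A product argument also gives the rank facets, whose statement needs no correction.

**Theorem 3** ([4, Theorem 5]) *For distinct entities $i,j,h$, the inequality*

$$D_{ij}+D_{ih}+D_{jh}\ge4 \tag{5}$$

*is a facet of $\operatorname{conv}(\mathcal D)$.*

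**Proof.** Three distinct grid nodes are never pairwise adjacent, so their distances sum to at least $1+1+2$. Increasing entries of $D$ preserves (5), which is therefore valid. By (3), $\operatorname{conv}(\mathcal D)$ has dimension $N$.

Place $i,j,h$ on a three-node path of the grid, with each of them in the middle in turn, and place the other entities arbitrarily. The triples $(\delta_{ij},\delta_{ih},\delta_{jh})$ so obtained form the two-dimensional set

$$T=\{(2,1,1),\ (1,2,1),\ (1,1,2)\}.$$

With these three coordinates listed first, the face defined by (5) contains $T\times[\Delta,\infty)^{N-3}$. By (1), this product has dimension $2+(N-3)=N-1$. The face lies in a hyperplane, so its dimension is exactly $N-1$. □

## 5 Conclusion

The lifted inequalities of Gueye and Michelon follow by evaluating their right-hand side at an assignment. Their two facet arguments for grids reduce to exhibiting a Cartesian product on which the inequality is tight. For the triangular inequalities, the dimension assertion holds on the original polyhedron, while the facet assertion requires removing the points that violate them. Since no point of $\mathcal P^{=}$ is removed, the correction does not affect the use of these inequalities as cutting planes in [4].
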